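# Adaptive Minimax Acquisition under a Convex Bias Constraint: An Exact Adaptivity Criterion and Critical Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap predictions can replace some trusted labels when their bias is known to be bounded. A recent minimax theory identifies three spending regimes for this problem, assuming one scalar bias and purchases fixed in advance. It leaves open whether purchases that react to the data can do better, and how much should be spent just below the critical boundary. We answer both questions for Gaussian observations whose bias vector lies in an arbitrary convex body. The three regimes persist, and we characterize the second-order minimax risk in each of them, for both fixed and adaptive acquisition. Adaptivity improves the second-order constant if and only if the set of hardest bias directions is farther from the origin than its affine hull is. This always happens in the bounded-spending regime, and two batches suffice. At distance $\Delta$ below a regular critical boundary, optimal fixed designs with budget $B$ spend on the order of $\min\{B,\Delta^{-2/3}\}$ on auxiliary data. They lose order $\Delta^{1/3}$ of the critical gain, whereas adaptive policies lose only $O(\Delta^{1/2})$.

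## 1 Introduction

An evaluator who wants an average score can buy human labels, model predictions, or paired observations. Different predictors have different biases, so the discrepancy is usually a vector. Data also arrive in stages, and early observations say something about that vector. We ask what should be bought in this setting, and whether later purchases should depend on earlier results.

The closest work is Anonymous (2026), which treats one discrepancy in $[-h,h]$ and deterministic allocations. Its main theorem uses two information rates, $\Gamma_0$ and $\Gamma_\infty$, to separate trusted-only acquisition, bounded auxiliary spending, and auxiliary dominance. It obtains the second-order risk under bounded spending and at criticality, and the leading risk under dominance. Adaptive acquisition is left open, as is the expenditure scale on the lower side of the critical window. For vector discrepancies, that paper gives fixed-design risk formulas and a support bound over ellipsoids, but no acquisition regimes.

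Those regime proofs reduce each design to a scalar bounded normal mean. The reduction is unavailable when the design depends on the data or the bias is a vector. We instead study the Fisher information about the target after the bias has been integrated out.

Our main contributions are:

- **Acquisition regimes in every dimension.** For any convex bias set and any finite collection of observation types, we establish the three regimes and characterize the second-order risk of fixed and adaptive acquisition. No rank or smoothness condition is needed. In the scalar model, this supplies an explicit second-order constant under auxiliary dominance.
- **An exact criterion for adaptivity.** Two distances $\rho_0\le\rho$, each given by a convex program, decide whether adaptivity helps at second order. If $\rho_0=\rho$, both constants equal $\pi^2\rho^2$. If $\rho_0<\rho$, two batches beat every nonadaptive design, including randomized ones.
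- **Critical exponents.** We determine the order of optimal spending uniformly through the transition. It is $B^{2/3}$ on the lower side of the $1/B$ window. We also show that adaptivity changes the exponent of the risk gain near the boundary.

## 2 Observation model and minimax risk

### 2.1 Observation types and policies

The parameter is $\beta=(\theta,\delta)\in\mathbb R\times K$, and the target is $\theta$. The known set $K\subset\mathbb R^d$ is compact and convex, with nonempty interior. Type $j\in\{0,\dots,m\}$ has known information per unit cost

$$A_j=\begin{bmatrix}p_j&q_j^\top\\ q_j&R_j\end{bmatrix}\succeq0 .$$

Type $0$ is trusted: $p_0=1$, $q_0=0$ and $R_0=0$. For expenditures $y\in\mathbb R_+^{m+1}$, write $A(y)=\sum_jy_jA_j$, with blocks $P(y),Q(y),R(y)$. The auxiliary expenditure is $S(y)=\sum_{j\ge1}y_j$.

A *mixture* $\lambda$ is a probability vector on the types. Spending on $\lambda$ reveals the stream

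$$t\longmapsto tA(\lambda)\beta+A(\lambda)^{1/2}\mathsf W_t,$$

where $t$ is the amount spent and $\mathsf W$ is a standard Brownian motion.

A *policy* has finitely many rounds. In each round it chooses a mixture from the past data and a random seed, and it watches a fresh stream until a stopping time. Its total expenditure is bounded by a constant on every path. A *batch* is a group of rounds whose mixtures and durations are all chosen before the first of them starts. A *randomized design* has one batch. A *fixed design* has one batch and ignores the seed. Fixed designs are the continuous allocations of Anonymous (2026).

Let $y$ be the realized expenditure vector and $X=(X_0,W)$ the sum of the terminal stream values. Girsanov's theorem and optional stopping give

$$\frac{d\mathbb P_\beta}{d\mathbb P_0}=\exp\{\beta^\top X-\tfrac12\beta^\top A(y)\beta\}.\tag{1}$$

The score $\xi=X-A(y)\beta$ has exponential moments, mean zero, and covariance $\mathbb E_\beta A(y)$. Its target coordinate is denoted by $\xi_0$.

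All risks are mean squared errors, maximized over $\mathbb R\times K$. Let $\mathcal R(y)$ be the minimax risk of a fixed design over all measurable estimators. Let $V_B$ and $V_B^{\rm ad}$ be the infimal risks over fixed designs and over all policies, respectively, that spend at most $B$.

### 2.2 Directional information

If $\delta$ moves with velocity $u$ while $\theta$ moves with unit velocity, type $j$ supplies information at rate

$$\ell_j(u)=p_j+2q_j^\top u+u^\top R_ju .$$

Put

$$\ell_y=\sum_jy_j\ell_j,\qquad \ell=\max_{0\le j\le m}\ell_j,\qquad s(y)=\min_u\ell_y(u).$$

The last minimum is attained at $u_y=-R(y)^\dagger Q(y)$.

Let $\|\cdot\|$ be the norm with unit ball $(K-K)/2$. A straight path with velocity $u$ can stay in $K$ for time $2/\|u\|$ and no longer. For $K=[-h,h]$, we have $\|u\|=|u|/h$.

**Proposition 1 (Finite-budget bounds).** *For every $B>0$,*

$$\min_u\{B\ell(u)+\|u\|^2\}\le\frac1{V_B}\le\frac1{V_B^{\rm ad}}\le\min_u\{B\ell(u)+\pi^2\|u\|^2\},\tag{2}$$

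*and $V_B\le\frac54V_B^{\rm ad}$.*

The first bound is achieved by an affine estimator. The classical factor $5/4$ therefore also holds against adaptive acquisition.

## 3 Optimal budget allocation

### 3.1 Information per unit cost

The two information rates extend to vectors as

$$\Gamma_0=\max_{j\ge1}p_j,\qquad \Gamma_\infty=\max_{\lambda:\lambda_0=0}s(\lambda)=\min_u\max_{j\ge1}\ell_j(u).$$

Set $\Gamma=\max\{1,\Gamma_\infty\}=\min_u\ell(u)$. The *hardest directions* form the nonempty closed convex set $U=\{u:\ell(u)=\Gamma\}$. Define

$$\rho=\min_{u\in U}\|u\|,\qquad \rho_0=\min_{u\in\operatorname{aff}U}\|u\| .\tag{3}$$

### 3.2 Acquisition regimes

**Theorem 2 (Acquisition regimes and the value of adaptivity).** *There are constants $C$ and $C^{\rm ad}$ such that, as $B\to\infty$,*

$$V_B=\frac1{\Gamma B}-\frac{C}{(\Gamma B)^2}+o(B^{-2}),\qquad V_B^{\rm ad}=\frac1{\Gamma B}-\frac{C^{\rm ad}}{(\Gamma B)^2}+o(B^{-2}),\tag{4}$$

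*and*

$$\max\{\rho^2,\pi^2\rho_0^2\}\le C\le C^{\rm ad}\le\pi^2\rho^2.\tag{5}$$

*Moreover:*

1. ***Trusted-only acquisition.*** *If $\Gamma_0\le1$, then $V_B=V_B^{\rm ad}=1/B$ for every $B$. Otherwise $V_B<1/B$ for every $B$.*

2. ***Bounded auxiliary spending.*** *Let $\Gamma_\infty<1<\Gamma_0$, and let $u_\infty$ minimize $\max_{j\ge1}\ell_j$. Every fixed design with budget $B$ and risk at most $1/B$ satisfies*
$$S(y)\le\frac{\pi^2\|u_\infty\|^2}{1-\Gamma_\infty}.$$
*For an adaptive policy with risk at most $1/B$, the same bound holds for the mean of $S(y)$ under the prior used in (10) with $u=u_\infty$. Policies whose auxiliary spending is bounded on every path, uniformly in $B$, come arbitrarily close to $C^{\rm ad}$.*

3. ***Auxiliary dominance.*** *If $\Gamma_\infty>1$, every fixed design with budget $B$ satisfies $(\Gamma-1)y_0\le1/V_B-1/\mathcal R(y)$. Optimal fixed designs therefore buy no trusted observations at any budget. Their proportions approach the maximizers of $s$.*

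4. ***Value of adaptivity.*** *In every regime,*
$$C<C^{\rm ad}\quad\Longleftrightarrow\quad\rho_0<\rho .$$
*If $\rho_0=\rho$, both constants equal $\pi^2\rho^2$. If $\rho_0<\rho$, there is $c>0$ such that, for all large $B$, a two-batch policy has risk at least $cB^{-2}$ below that of every randomized design.*

In the bounded-spending regime, $U$ has interior points and excludes the origin. Hence $\rho_0=0<\rho$, and adaptivity always helps.

Item 4 is the main difficulty. After a first batch $y$, the marginal value of type $j$ is governed by $\ell_j(u)-\Gamma$ at the random direction $u=-\operatorname{Cov}(\delta\mid\text{data})Q(y)$. If a second batch is useless under a least favorable prior, this direction must nearly lie in $U$. We show that this forces a gain of at least $\pi^2\rho^2$. When $\rho_0<\rho$, a prior on a bent path shows that nonadaptive designs gain strictly less.

### 3.3 Second-order constants

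For a prior $\mu$ on $K$ and a policy $\sigma$ of any budget, define

$$G(\mu,\sigma)=\mathbb E\big[P(y)-\Gamma\mathbf 1^\top y-\operatorname{Var}\{Q(y)^\top\delta\mid\text{data}\}\big],\tag{6}$$

where $\theta=0$ is known and $\delta\sim\mu$. This is the marginal Fisher information for $\theta$, less the opportunity cost of the purchase. For a fixed design, we write $G(\mu,y)$.

**Proposition 3 (Variational formulas).** *The expansions (4) hold with*

$$C=\sup_{y\ge0}\min_\mu G(\mu,y),\qquad C^{\rm ad}=\min_\mu\sup_\sigma G(\mu,\sigma).$$

In the scalar bounded-spending regime, the first formula is the constant $C_*$ of Anonymous (2026).

**Corollary 4 (One shared bias).** *Let $K=[-h,h]$ and $R_j>0$ for all $j\ge1$. Then $C<C^{\rm ad}$ if and only if $\Gamma_\infty<1<\Gamma_0$. If $\Gamma_\infty\ge1$, every auxiliary mixture $\lambda$ attaining $\Gamma_\infty$ gives*

$$C=C^{\rm ad}=\frac{\pi^2Q(\lambda)^2}{h^2R(\lambda)^2}.$$

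Indeed, when $\Gamma_\infty\ge1$, every $u\in U$ minimizes the strictly convex function $\ell_\lambda$, so $U=\{u_\lambda\}$. When $\Gamma_0\le1$, we have $\rho=0$.

## 4 Critical allocations and transition windows

Fix $K$ and $c_0\ge1$. Call a collection of types *regular* if $\Gamma_\infty\ge1/2$, all $A_j\preceq c_0I$, and some auxiliary mixture $\lambda$ attaining $\Gamma_\infty$ satisfies

$$R(\lambda)\succeq I/c_0,\qquad \|u_\lambda\|\ge1/c_0 .$$

Write $L_c=\pi^2\|u_\lambda\|^2$ and $\Delta=(1-\Gamma_\infty)_+$. Implied constants in this section depend only on $K$ and $c_0$. The types may therefore vary with the budget.

### 4.1 A spending window of width $B^{-3/2}$

**Theorem 5 (Uniform expenditure law).** *For regular types and $B\ge1$, let $S_*=\min\{B,\Delta^{-2/3}\}$. Then*

$$\frac1{V_B^{\rm ad}}\le\Gamma B+L_c,\qquad \Gamma B+L_c-\frac1{V_B}\asymp S_*^{-1/2}.\tag{7}$$

*Every fixed design with budget $B$ and $1/\mathcal R(y)\ge1/V_B-S_*^{-1/2}$, in particular every optimal one, satisfies $1+S(y)\asymp S_*$.*

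Theorem 6 of Anonymous (2026) concerns scalar types with $B(\Gamma_\infty-1)\to\tau$, and its hypotheses imply regularity for large $B$. Equation (7) recovers its risk expansion and extends it to vector biases and adaptive policies. For $\tau<0$, its conclusion $S=o(B)$ sharpens to order $B^{2/3}$, with constants depending also on $\tau$. The case $\tau=0$ is resolved as well: the optimal auxiliary share stays bounded away from zero exactly when $\Delta=O(B^{-3/2})$.

### 4.2 The adaptive critical exponent

Let $\rho_\lambda$ be the $\|\cdot\|$-distance from the origin to the ellipsoid $\{u:\ell_\lambda(u)\le1\}$.

**Theorem 6 (Critical exponents).** *For regular types and sufficiently small $\Delta>0$,*

$$L_c-C\asymp\Delta^{1/3},\qquad 0\le L_c-C^{\rm ad}=O(\Delta^{1/2}),$$

*and hence $C^{\rm ad}-C\asymp\Delta^{1/3}$. More precisely, $C^{\rm ad}\ge\pi^2\rho_\lambda^2-O(\Delta^{3/4})$. With one auxiliary type,*

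$$C^{\rm ad}=\pi^2\rho^2-O(\Delta^{3/4}),\qquad L_c-C^{\rm ad}\asymp\Delta^{1/2}.$$

Precise knowledge of the bias is most valuable near the boundary of $K$. A fixed design pays for that precision wherever the bias lies. Our policy expands the tangent correction of Bickel (1981) and Levit (1980) into simple poles. It estimates each pole by a first passage time, which automatically spends more when the pole is close.

## 5 Examples and allocation analysis

### 5.1 One biased source

Anonymous (2026, Section 5.1) considers $\ell_1(u)=4(1+u)^2$ with $h=1/4$. Here $U=[-3/2,-1/2]$, $\rho=2$ and $\rho_0=0$. Thus $4\le C<C^{\rm ad}\le4\pi^2$.

For a nearly critical source, take $\ell_1(u)=1-\Delta+(1+u)^2$ and $h=1$. Theorem 6 gives

$$C=\pi^2-\Theta(\Delta^{1/3}),\qquad C^{\rm ad}=\pi^2(1-2\sqrt\Delta)+O(\Delta^{3/4}).$$

### 5.2 Sources with separate biases

Suppose one unit of type 1 measures $\theta$ with precision $2$ and, independently, $\theta+\delta_1$ with precision $1$. One unit of type 2 measures $\theta+\delta_2$ with precision $8$. Then

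$$\ell_1(u)=2+(1+u_1)^2,\qquad \ell_2(u)=8(1+u_2)^2,\qquad U=\{-1\}\times[-3/2,-1/2],$$

and $\Gamma_\infty=2$. On the box $|\delta_i|\le h_i$,

$$\rho_0=1/h_1,\qquad \rho=\max\{1/h_1,\,1/(2h_2)\}.$$

Adaptivity therefore helps exactly when $h_2<h_1/2$. On the ellipse with semiaxes $h_1,h_2$, we have $\rho^2=\rho_0^2+(2h_2)^{-2}$, so it always helps. Unlike in Corollary 4, adaptivity can matter under auxiliary dominance, and the answer depends on the shape of $K$.

## 6 Related work

**Prediction-powered acquisition.** Trusted labels can correct predictions (Angelopoulos et al., 2023), be selected actively (Zrnic & Candès, 2024), or be combined with several priced predictors (Cowen-Breen et al., 2026). Budgeted design has also been studied with observational evidence (Epanomeritakis & Viviano, 2026) and with sources of differing composition (Harding et al., 2026). The bounded-bias model, the two rates and the three regimes used here are due to Anonymous (2026).

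**Second-order minimax estimation.** The constant $\pi^2$, the squared-sine prior and the tangent correction come from Levit (1980) and Bickel (1981). Sudijono et al. (2026) apply related ideas to randomized experiments. Proposition 1 follows the hardest one-dimensional subproblem method of Donoho (1994). The two expressions for $\Gamma_\infty$ reflect classical design duality (Elfving, 1952).

**The power of adaptation.** For linear problems, adaptation is known to be useless in standard worst-case and Gaussian average-case settings (Bakhvalov, 1971; Gal & Micchelli, 1980; Wasilkowski & Woźniakowski, 1984). Plaskota (1996) develops the theory for noisy information. In our model, adaptation is useless at first order, and Theorem 2 decides the question at second order.

**Sequential estimation.** Posterior variance drives optimal stopping in Bayesian drift estimation (Ekström et al., 2022), and it plays a similar role in our second batch. Efficient unbiased estimation of a reciprocal by inverse sampling is classical (DeGroot, 1959). We use its Brownian version in Theorem 6.

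## 7 Conclusion

The three acquisition regimes hold for arbitrary convex bias sets and survive adaptive sampling. A comparison of two distances determines when adaptivity improves the second-order risk, and near criticality the improvement changes an exponent. When $\rho_0<\rho$, our general constants are variational rather than closed-form. The expenditure law holds up to constant factors. Unknown covariances and non-Gaussian noise are not treated.

## References

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

Anonymous. Minimax acquisition under a shared bounded bias: Critical windows and sparse portfolios. Submitted to ICLR 2027, 2026.

N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 11:244–249, 1971.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9:1301–1309, 1981.

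L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42:855–903, 1971.

C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch. Multiple-prediction-powered inference. In *ICLR*, 2026.

M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 30:80–101, 1959.

D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18:1416–1437, 1990.

E. Ekström, I. Karatzas, and J. Vaicenavicius. Bayesian sequential least-squares estimation for the drift of a Wiener process. *Stochastic Process. Appl.*, 2022. arXiv:1901.05410.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23:255–262, 1952.

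A. Epanomeritakis and D. Viviano. Learning what to learn: Experimental design when combining experimental with observational evidence. arXiv:2510.23434, 2026.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47, 1953.

S. Gal and C. A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Appl. Anal.*, 10:105–120, 1980.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

B. Y. Levit. On asymptotic minimax estimates of the second order. *Theory Probab. Appl.*, 25:552–568, 1980.

L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

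M. C. K. Tweedie. Statistical properties of inverse Gaussian distributions. I. *Ann. Math. Statist.*, 28:362–377, 1957.

G. W. Wasilkowski and H. Woźniakowski. Can adaption help on the average? *Numer. Math.*, 44:169–190, 1984.

T. Zrnic and E. J. Candès. Active statistical inference. In *ICML*, 2024.

## A Appendix overview

Section B proves the finite-budget bounds. Section C proves Proposition 3 and Theorem 2, and Section D proves Theorems 5 and 6. We use four published results.

1. **Van Trees inequality** (Gill & Levit, 1995). Suppose the likelihood is absolutely continuous in $t$, with mean-zero score and information $I(t)$. Let $w$ be an absolutely continuous prior density on an interval, vanishing at its ends, with Fisher information $I_w$. Then every estimator of $t$ has Bayes risk at least $(I_w+\int Iw)^{-1}$. For a vector parameter with smooth likelihood and smooth compactly supported prior, the same expression bounds the Bayes mean squared error matrix from below.

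2. **Minimax theorem** (Fan, 1953). Let $\mathcal G$ be a family of continuous affine functions on a compact convex set. If every convex combination of two members is pointwise at most some member, then $\sup_g\min_xg(x)=\min_x\sup_gg(x)$.

3. **Bounded normal mean.** Let $\mathfrak m_H(w)$ be the minimax risk for a normal mean in $[-H,H]$ observed with precision $w$. Then $\mathfrak m_H(w)\ge\frac45(w+H^{-2})^{-1}$ (Donoho et al., 1990). Also, $\Psi_H(w):=w-w^2\mathfrak m_H(w)$ is the least location Fisher information of $\mu*N(0,1/w)$ over priors $\mu$ on $[-H,H]$ (Brown, 1971; Bickel, 1981).

4. **First passage moments** (Tweedie, 1957). The time $T$ at which a unit Brownian motion with drift $x>0$ first reaches $a>0$ is inverse Gaussian, with $\mathbb ET=a/x$, $\operatorname{Var}T=a/x^3$ and $\mathbb E(a/T)=x+1/a$.

Throughout, $|\cdot|$ is the Euclidean norm, and $c$ denotes a positive constant that may change between occurrences.

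## B Proofs for the information geometry

### B.1 Orthogonalization and supporting slabs

Since $A_j\succeq0$, the vector $q_j$ lies in the range of $R_j$. All the $\ell_j$ are therefore invariant under translations by $\mathcal N=\bigcap_j\ker R_j$. On $\mathcal N^\perp$, both $\ell$ and $\max_{j\ge1}\ell_j$ are coercive, so their minima are attained. The minimax theorem gives the equality of the two expressions for $\Gamma_\infty$.

For a fixed design $y$, we have $A(y)(1,u_y)^\top=(s(y),0)^\top$. Hence

$$T=X_0+u_y^\top W\sim N\big(s(y)\theta,s(y)\big),\qquad W\sim N\big(R(y)(\delta-\theta u_y),R(y)\big),\tag{8}$$

and these statistics are independent. The same splitting applies to the entire stream of a mixture.

The dual norm $\|v\|_*$ is half the length of the interval $\{v^\top\delta:\delta\in K\}$. Let $c_v$ be the midpoint of that interval and put $\eta_v(\delta)=v^\top\delta-c_v$. Then $|\eta_v|\le1$ on $K$ whenever $\|v\|_*\le1$.

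### B.2 Priors on paths

**Lemma 7 (Path bound).** *Let $\gamma:[0,t_1]\to K$ be continuous and piecewise linear, and let $w(t)=(2/t_1)\sin^2(\pi t/t_1)$. Any policy and estimator with maximum risk $r$ satisfy*

$$\frac1r\le\frac{4\pi^2}{t_1^2}+\int_0^{t_1}w(t)\,\mathbb E_{t,\gamma(t)}\,\ell_y(\gamma'(t))\,dt .\tag{9}$$

*The final fraction $\epsilon$ of the interval has $w$-mass at most $7\epsilon^3$.*

*Proof.* By (1), the score along $t\mapsto(t,\gamma(t))$ is $(1,\gamma'(t))\xi$. Its variance is $\mathbb E\ell_y(\gamma'(t))$. Apply the van Trees inequality with $I_w=4\pi^2/t_1^2$. The mass bound follows from $\sin x\le x$ and $2\pi^2/3<7$. □

A longest straight path with velocity $u\ne0$ gives

$$1/r\le\ell_{\bar y}(u)+\pi^2\|u\|^2,\tag{10}$$

where $\bar y$ is the mean expenditure under the corresponding prior. For a randomized design, $\bar y$ does not depend on the prior.

### B.3 Proof of Proposition 1

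The last inequality in (2) follows from (10), with $u=0$ covered by continuity.

Let $u_B$ minimize $B\ell(u)+\|u\|^2$, with value $J_B$. The subgradient condition supplies $v$ with $\|v\|_*\le1$, $v^\top u_B=\|u_B\|$ and $-2\|u_B\|v\in B\,\partial\ell(u_B)$. Thus $u_B$ also minimizes $B\ell(u)+(v^\top u)^2$, with the same value. By the minimax theorem, some fixed design of cost $B$ satisfies

$$\min_u\{\ell_y(u)+(v^\top u)^2\}=J_B .$$

Add a fictitious independent observation with law $N(v^\top\delta,1)$. By (8), the enlarged experiment has a linear unbiased estimator of $\theta$ with variance $1/J_B$. Now replace the fictitious observation by $c_v$. This replaces a unit-variance error by a deterministic error of size at most one. Hence $V_B\le1/J_B$.

If $u_B=0$, the two ends of (2) coincide. Otherwise, restrict the parameter to a line $\beta_0+t(1,u_B)$ with $|t|\le H=1/\|u_B\|$. Under any policy, the likelihood has the form $\exp(tZ-t^2I/2)$, where $I\le n:=B\ell(u_B)$. Supply one further observation, with conditional law $N(t(n-I),n-I)$. The likelihood becomes $\exp(tZ'-t^2n/2)$ for all real $t$, so $Z'$ is sufficient and has law $N(tn,n)$. Therefore

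$$V_B^{\rm ad}\ge\mathfrak m_H(n)\ge\frac4{5J_B}\ge\frac45V_B .\qquad\square$$

## C Proofs for optimal budget allocation

Write $G_{\rm ad}(\mu)$ and $G_2(\mu)$ for the suprema of $G(\mu,\sigma)$ over all policies and over policies with at most two batches.

### C.1 Proof of Proposition 3

For a policy $\sigma$ and a statistic $\varphi$, define the *gain*

$$g_{\sigma,\varphi}(\delta)=\mathbb E_{0,\delta}\big[2\varphi\xi_0-\varphi^2-\Gamma\mathbf 1^\top y\big].$$

After $\delta\sim\mu$ is integrated out, the score for $\theta$ at zero is $\mathbb E(\xi_0\mid\text{data})$. Here $\xi_0=X_0-Q(y)^\top\delta$ and $\mathbb E\xi_0^2=\mathbb EP(y)$. Consequently,

$$G(\mu,\sigma)=\mathbb E\big[\mathbb E(\xi_0\mid\text{data})^2\big]-\Gamma\,\mathbb E\mathbf 1^\top y=\sup_\varphi\int g_{\sigma,\varphi}\,d\mu .\tag{11}$$

The supremum is the same over bounded and over square-integrable statistics.

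*Step 1: the lower bound on risk.* Fix $\mu$ and a policy with budget $B$. Adding the drift due to a known $\theta$ to every stream turns it into another policy. By (11), the marginal information is therefore at most $\Gamma B+G_{\rm ad}(\mu)$ at every $\theta$. Apply the van Trees inequality with increasingly wide priors on $\theta$. Any maximum risk $r$ then satisfies

$$1/r-\Gamma B\le G_{\rm ad}(\mu).$$

For a fixed design, the marginal information does not depend on $\theta$. For a randomized design, it is the average over the seed. In these cases,

$$1/r-\Gamma B\le\mathbb E\,G(\mu,y).\tag{12}$$

*Step 2: attaining a gain.* Fix $\sigma$ with cost at most $N$, and a bounded $\varphi$. Choose a mixture $\lambda^*$ with $s(\lambda^*)=\Gamma$, taking the trusted type when $\Gamma=1$. Make three purchases.

First, spend $B-N$ on $\lambda^*$. By (8), this gives $\tilde\theta=\theta+e$, where $e\sim N(0,1/n)$ and $n=\Gamma(B-N)$. Subtract the drift due to $\tilde\theta$ from all later streams, so that their target parameter is $\vartheta=-e$.

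Second, run $\sigma$ and compute $\varphi$.

Third, spend the remainder $N-\mathbf 1^\top y$ on $\lambda^*$. This gives a statistic $T$ with conditional law $N(\vartheta n',n')$, where $n'=\Gamma(N-\mathbf 1^\top y)$.

Estimate $\theta$ by $\tilde\theta+(\varphi+T)/n$. Let $a(\vartheta,\delta)$ and $b(\vartheta,\delta)$ be the first two moments of $\varphi+T$ given $\vartheta$. Gaussian integration by parts in $e$ shows that the risk is

$$\frac1n-\frac1{n^2}\,\mathbb E\big[(2\partial_\vartheta a-b)(-e,\delta)\big].$$

At $\vartheta=0$, we have $\partial_\vartheta a=\mathbb E\varphi\xi_0+\mathbb En'$ and $b=\mathbb E\varphi^2+\mathbb En'$. Thus

$$(2\partial_\vartheta a-b)(0,\delta)=g_{\sigma,\varphi}(\delta)+\Gamma N .$$

By (1) and the boundedness of $\varphi$ and $y$, the function $2\partial_\vartheta a-b$ is jointly continuous and is $O(1+\vartheta^2)$ uniformly on $K$. The maximum risk $r$ of the procedure therefore satisfies

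$$1/r=\Gamma B+\min_Kg_{\sigma,\varphi}+o(1).\tag{13}$$

If $\sigma$ is a fixed design, so is the whole procedure. If $\sigma$ has two batches, so does the procedure: the first purchase joins the first batch, and the third purchase joins the second.

*Step 3: exchanging the extrema.* For bounded $\varphi$, the map $\mu\mapsto\int g_{\sigma,\varphi}\,d\mu$ is affine and continuous on the weakly compact set of priors. For one fixed design, averaging statistics verifies the domination hypothesis of the minimax theorem. For all policies, or for two-batch policies, randomizing with the seed verifies it. Hence $\sup\min_Kg$ equals $\min_\mu G(\mu,y)$, $\min_\mu G_{\rm ad}(\mu)$ and $\min_\mu G_2(\mu)$ in the three cases.

Steps 1 and 2 now give $1/V_B-\Gamma B\to C$ and $1/V_B^{\rm ad}-\Gamma B\to C^{\rm ad}$. Both limits are finite by (2), so (4) follows. We have also shown that two-batch policies asymptotically achieve

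$$C_2:=\min_\mu G_2(\mu)\le C^{\rm ad}.\qquad\square$$

### C.2 Types that can be bought at scale

Let $J=\{j:\ell_j=\Gamma\text{ on all of }U\}$. By averaging finitely many points of $U$, choose $u_0\in U$ such that $\ell_j(u_0)<\Gamma$ for every $j\notin J$. Put $\mathcal L=\ker\sum_{j\in J}R_j$. Then

$$\operatorname{aff}U=u_0+\mathcal L,\qquad \ell_j=\Gamma\text{ on }\operatorname{aff}U\quad(j\in J).\tag{14}$$

To see this, take $u\in U$. For $j\in J$, the quadratic $\ell_j$ is constant on $[u_0,u]$, so $R_j(u-u_0)=0$. Conversely, a small move from $u_0$ along $\mathcal L$ leaves these quadratics unchanged and keeps the others below $\Gamma$.

**Lemma 8 (Gains available to fixed designs).** *There are fixed designs $x_k$ with the following property. Let $f$ be a bounded $C^1$ function with bounded gradient, invariant under translations by $\mathcal L$. Then, uniformly in $\mu$,*

$$G(\mu,x_k)\ge\int(2\partial_{u_0}f-f^2)\,d\mu-o(1)\qquad(k\to\infty).$$

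*Proof.* The convex function $F=k\sum_{j\in J}(\ell_j-\Gamma)$ is bounded below and vanishes on $U$. By the minimax theorem,

$$\max_\lambda\inf_u\{F+t(\ell_\lambda-\Gamma)\}=\inf_u\{F+t(\ell-\Gamma)\}\le0 .$$

Minimizers on the right satisfy $\ell-\Gamma=O(1/t)$. Chosen in $\mathcal N^\perp$, they are bounded and accumulate in $U$. The right side therefore tends to zero as $t\to\infty$. For suitable $t$ and $\lambda$, the design $x_k=k\mathbf 1_J+t\lambda$ satisfies

$$0\le\Gamma\mathbf 1^\top x_k-s(x_k)\le1/k,\qquad R(x_k)\succeq ck\Pi,$$

where $\Pi$ is the orthogonal projection onto $\mathcal L^\perp$. Moreover,

$$ck\,|\Pi(u_0-u_{x_k})|^2\le\ell_{x_k}(u_0)-s(x_k)\le1/k .$$

By (8), the statistic $\hat z=\Pi R(x_k)^\dagger W$ is Gaussian and independent of $T$. It has mean $\Pi(\delta-\theta u_{x_k})$ and covariance $O(1/k)$. Since $\mathbb E\varphi\xi_0=\partial_\theta\mathbb E\varphi$, the gain of $\varphi=T-f(\hat z)$ is

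$$s(x_k)-\Gamma\mathbf 1^\top x_k+\mathbb E_{0,\delta}\big[2\nabla f(\hat z)^\top\Pi u_{x_k}-f(\hat z)^2\big].$$

This converges uniformly on $K$ to $2\partial_{u_0}f-f^2$. Apply (11). □

We use the lemma with tangent functions. If $|Z|\le1$, $a>0$ and $0<\omega<\pi/2$, then $f=2a\omega\tan(\omega Z)$ satisfies

$$2\partial_{u_0}f-f^2\ge4a^2\omega^2-4a\omega^2\sec^2(\omega)\,(a-\partial_{u_0}Z)_+ .\tag{15}$$

### C.3 The bounds (5) and the three regimes

Evaluating the last term of (2) at a nearest point of $U$ gives $C^{\rm ad}\le\pi^2\rho^2$. Minimizers of $B(\ell-\Gamma)+\|u\|^2$ are bounded and accumulate in $U$, so the first term of (2) gives $C\ge\rho^2$.

Suppose $\rho_0>0$. Separation gives $v\perp\mathcal L$ with $\|v\|_*=1$ and $v^\top u_0=\rho_0$. Take $f=2\rho_0\omega\tan(\omega\eta_v)$ on $\{|\eta_v|\le1\}$, and extend it as a function of $\eta_v$ to meet the hypotheses of Lemma 8. That lemma and (15) give $C\ge4\omega^2\rho_0^2$. Letting $\omega\uparrow\pi/2$ completes (5).

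*Item 1.* If $\Gamma_0\le1$, both ends of (2) equal $B$. Otherwise $\ell\ge1$ and $\ell(0)>1$, so the first term exceeds $B$.

*Item 2.* At $u_\infty\ne0$, inequality (10) gives

$$B\le B-(1-\Gamma_\infty)S(\bar y)+\pi^2\|u_\infty\|^2 .$$

The last claim holds because the procedure in (13) spends at most $N$ on auxiliary types.

*Item 3.* By (8), spending $y_0/\Gamma$ on $\lambda^*$ reproduces the trusted data. The savings buy an independent unbiased estimate with precision $(\Gamma-1)y_0$. Averaging it with the original estimator, using inverse-risk weights, raises the reciprocal risk by at least that amount. For optimal designs, divide (10) by $B$. Any limit $\lambda$ of their proportions satisfies $\ell_\lambda\ge\Gamma$ everywhere, so $s(\lambda)=\Gamma$. □

### C.4 A bent path

Let $C_{\rm rand}=\limsup_B(1/V_B^{\rm rand}-\Gamma B)$, where $V_B^{\rm rand}$ is the optimal risk over randomized designs. Clearly $C_{\rm rand}\ge C\ge\rho^2$.

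**Lemma 9 (Nonadaptive designs fall short).** *If $\rho_0<\rho$, then $C_{\rm rand}<\pi^2\rho^2$.*

*Proof.* It suffices to consider randomized designs with risk $r\le1/(\Gamma B)$. At $u_0$, inequality (10) bounds $\sum_{j\notin J}\bar y_j$ by a constant independent of $B$.

Choose $u_*\in U$ with norm $\rho$, a point $u_1\in\operatorname{aff}U$ with norm $\rho_0$, and $\rho_1\in(\rho_0,\rho)$. By (14),

$$\ell_{\bar y}(u_*)\le\Gamma B,\qquad \ell_{\bar y}(u_1)\le\Gamma B+c .$$

The set $K$ contains segments $[\delta_*,\delta_*+2u_*/\rho]$ and $[\delta_1,\delta_1+2u_1/\rho_1]$. Start at $(1-\epsilon)\delta_*+\epsilon\delta_1$. Move with velocity $u_*$ for time $2(1-\epsilon)/\rho$, and then with velocity $u_1$ for time $2\epsilon/\rho_1$. Every point visited is a convex combination of points on the two segments, so the path stays in $K$.

The second leg has prior mass $O(\epsilon^3)$. Lemma 7 gives, uniformly in $B$,

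$$\frac1r-\Gamma B\le\frac{\pi^2\rho^2}{\{1+\epsilon(\rho/\rho_1-1)\}^2}+O(\epsilon^3).$$

For a small fixed $\epsilon$, the right side is less than $\pi^2\rho^2$. □

### C.5 Priors for which a second batch is useless

**Lemma 10 (Rigidity).** *Let $\rho>0$ and $G_2(\mu)<\infty$. Suppose fixed designs $y_n$ satisfy $G(\mu,y_n)\to G_2(\mu)$ and*

$$\Gamma\mathbf 1^\top y_n-\ell_{y_n}(u)\le c(1+|u|^2)\quad\text{for all }n,u.\tag{16}$$

*Then $G_2(\mu)\ge\pi^2\rho^2$.*

*Proof.* Write $\bar Q_n=Q(y_n)$ and $\bar R_n=R(y_n)$. At $\theta=0$, the posterior given $W=w$ is proportional to

$$\exp(w^\top\delta-\tfrac12\delta^\top\bar R_n\delta)\,\mu(d\delta).$$

This formula defines a mean $\hat\delta_n(w)\in K$ for every $w\in\mathbb R^d$. Its Jacobian is the bounded covariance matrix $\Sigma_n(w)$. Put $u_n(w)=-\Sigma_n(w)\bar Q_n$.

By separation, choose $v$ with $\|v\|_*=1$ and $v^\top u\ge\rho$ on $U$. Equality holds at a nearest point $u_*$. Since $U$ is invariant under $\mathcal N$, we have $v\perp\mathcal N$.

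*Step 1: the value of a second batch.* Choose $\kappa>0$ with $z^\top R_jz\le\kappa$ for all $j$ and all $z\in K-K$. After the batch $y_n$, put $u=u_n(W)$ and choose $j$ with $\ell_j(u)=\ell(u)$. Spend a bounded amount $t=t(W)$ on that type. This yields $X'=tA_j\beta+\xi'$, where $\xi'$ is conditionally $N(0,tA_j)$ and independent of $\delta$. Define

$$Z'=(1,u)\{X'-tA_j(0,\hat\delta_n)^\top\}=(1,u)\xi'+t(1,u)A_j(0,\delta-\hat\delta_n)^\top .$$

Condition on the first batch. Then $\operatorname{Cov}(\delta,\xi_0)=u$, and

$$\mathbb EZ'=0,\qquad \mathbb E[Z'(\xi_0+\xi_0')]=t\ell(u),\qquad \mathbb EZ'^2\le t\ell(u)(1+\kappa t).$$

The last bound is the Cauchy–Schwarz inequality for the form $A_j$.

Use $\varphi=\mathbb E(\xi_0\mid\text{first batch})+Z'/(1+\kappa t)$ in (11). This gives

$$G_2(\mu)\ge G(\mu,y_n)+\mathbb E\Big[\frac{t\ell(u)}{1+\kappa t}-\Gamma t\Big].$$

The bracket increases in $t$ up to $t=(\sqrt{\ell(u)/\Gamma}-1)/\kappa$. Truncating this choice and applying monotone convergence yields

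$$\mathbb E\Big(\sqrt{\ell(u_n(W))}-\sqrt\Gamma\Big)^2\le\kappa\{G_2(\mu)-G(\mu,y_n)\}\longrightarrow0 .\tag{17}$$

*Step 2: a linear consequence.* Fix $\epsilon>0$. The hyperplane $v^\top u=\rho-\epsilon$ is invariant under $\mathcal N$ and misses $U$. Thus $\sqrt\ell-\sqrt\Gamma$ has a positive minimum $m_\epsilon$ on it.

The function $\sqrt\ell$ is convex, being a maximum of seminorms of $(1,u)$. If $z=\rho-v^\top u>\epsilon$, the segment from $u_*$ to $u$ meets the hyperplane at fraction $\epsilon/z$ of its length. Hence $\sqrt{\ell(u)}-\sqrt\Gamma\ge m_\epsilon z/\epsilon$. Since $\epsilon$ is arbitrary, (17) implies

$$\mathbb E\{\rho-v^\top u_n(W)\}_+^2\longrightarrow0 .\tag{18}$$

*Step 3: bounded shifts.* Pass to a subsequence on which each coordinate of $y_n$ either diverges or stays bounded. Split $y_n=y_n'+y_n''$ accordingly, and put $R_n'=R(y_n')$ and $R_n''=R(y_n'')$. By (16) at $u_0$, the diverging part $y_n'$ is supported on $J$. Thus $R_n'\mathcal L=0$. The range of $R_n'$ is eventually constant, and $\|R_n'^\dagger\|_{\rm op}\to0$.

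The vector $b_n=Q(y_n')+R_n'u_0$ lies in that range. Since $y_n''$ is bounded, (16) at $u_0+z$ gives

$$-2b_n^\top z-z^\top R_n'z\le c(1+|z|^2).$$

Taking $z=-R_n'^\dagger b_n$ gives

$$b_n^\top R_n'^\dagger b_n\le c\big(1+\|R_n'^\dagger\|_{\rm op}\,b_n^\top R_n'^\dagger b_n\big).$$

Hence $b_n^\top R_n'^\dagger b_n$ is bounded.

Define $|h|_n^2=\sup_z(2h^\top z-z^\top\bar R_nz)$. On the range of $\bar R_n$, this is the squared norm $h^\top\bar R_n^\dagger h$. Since $\bar R_n$ dominates both $R_n'$ and $R_n''$,

$$|b_n|_n^2\le b_n^\top R_n'^\dagger b_n,\qquad |Q(y_n'')|_n^2\le P(y_n''),\qquad |R_n''\delta|_n^2\le\delta^\top R_n''\delta .$$

Put $d_n=\bar Q_n+R_n'u_0=b_n+Q(y_n'')$. We conclude that $|R_n''\delta+td_n|_n$ is bounded, uniformly in $n$, in $\delta\in K$, and in $t$ ranging over a bounded set.

*Step 4: a bounded function with a large derivative.* Define

$$F_n(\delta,t)=\mathbb E\,\eta_v\{\hat\delta_n(\widetilde W)\},\qquad \widetilde W\sim N(R_n'\delta-td_n,\bar R_n).$$

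Then $|F_n|\le1$. For each $n$, this function is $C^1$ with bounded gradient, and it is invariant under translations of $\delta$ by $\mathcal L$.

Moving $(\delta,t)$ in direction $(u_0,1)$ moves the mean of $\widetilde W$ in direction $-\bar Q_n$. Therefore

$$(\partial_{u_0}+\partial_t)F_n=\mathbb E\,v^\top u_n(\widetilde W).$$

Given $\delta$, the likelihood ratio of $\widetilde W$ with respect to $W\sim N(\bar R_n\delta,\bar R_n)$ has second moment $\exp(|R_n''\delta+td_n|_n^2)$. This is bounded by Step 3. Jensen's inequality, Cauchy–Schwarz and (18) now give

$$\int\big\{\rho-(\partial_{u_0}+\partial_t)F_n(\delta,t(\delta))\big\}_+\,\mu(d\delta)\longrightarrow0,\tag{19}$$

uniformly over measurable functions $t(\cdot)$ bounded by any given constant.

*Step 5: conclusion.* Suppose $u_0\in\mathcal L$. Then $\partial_{u_0}F_n=0$, and integrating (19) over constant values $t\in[0,3/\rho]$ gives

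$$\int\{F_n(\delta,3/\rho)-F_n(\delta,0)\}\,d\mu\ge3-o(1).$$

This contradicts $|F_n|\le1$.

Hence $u_0\notin\mathcal L$, and there is $a\perp\mathcal L$ with $a^\top u_0=1$. The function $Z_n(\delta)=F_n(\delta,a^\top\delta)$ is invariant under $\mathcal L$. By (19), $\int(\rho-\partial_{u_0}Z_n)_+\,d\mu\to0$.

For each fixed $n$, apply Lemma 8 to $f=2\rho\omega\tan(\omega Z_n)$ and use (15). Letting $n\to\infty$ gives $G_2(\mu)\ge4\rho^2\omega^2$. Finally, let $\omega\uparrow\pi/2$. □

### C.6 Proof of the adaptivity criterion

If $\rho_0=\rho$, item 4 follows from (5). Suppose $\rho_0<\rho$. It suffices to show $C_2>C_{\rm rand}$, so assume instead that $C_2\le C_{\rm rand}$.

Take randomized designs $y^{(n)}$, with diverging budgets, whose values of $1/r-\Gamma B$ tend to $C_{\rm rand}$. By (12),

$$\liminf_n\mathbb E\,G(\mu,y^{(n)})\ge C_{\rm rand}>0\quad\text{for every prior }\mu.\tag{20}$$

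Let $\mu_*$ minimize $G_2$. Every fixed design satisfies $G(\mu_*,y)\le G_2(\mu_*)=C_2\le C_{\rm rand}$. By (20), $G(\mu_*,y^{(n)})\to G_2(\mu_*)$ in probability over the seed.

Next, fix a smooth prior $\mu_0$ supported inside $K$, with finite Fisher information matrix $I_0\succ0$. The matrix van Trees inequality and (6) give

$$\begin{aligned}G(\mu_0,y)&\le P(y)-Q(y)^\top\{R(y)+I_0\}^{-1}Q(y)-\Gamma\mathbf 1^\top y\\&=\min_u\{\ell_y(u)+u^\top I_0u\}-\Gamma\mathbf 1^\top y .\end{aligned}\tag{21}$$

The right side is at most $c_1:=u_0^\top I_0u_0$. By (20) and Markov's inequality, $G(\mu_0,y^{(n)})\ge-c_1$ with probability at least $1/2$ for large $n$.

We can therefore choose realizations $y_n$ with both $G(\mu_*,y_n)\to G_2(\mu_*)$ and $G(\mu_0,y_n)\ge-c_1$. By (21), they satisfy (16). Lemmas 10 and 9 then give $C_2\ge\pi^2\rho^2>C_{\rm rand}$, a contradiction. This completes the proof of Theorem 2. □

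## D Proofs for critical allocations

Assume regularity. Any minimizer of $\max_{j\ge1}\ell_j$ also minimizes the strictly convex function $\ell_\lambda$. Hence

$$\ell_j(u_\lambda)\le\Gamma_\infty\quad(j\ge1),\qquad k:=\|u_\lambda\|\asymp1.$$

By (2), $1/V_B^{\rm ad}\le\Gamma B+L_c$. In particular, $C^{\rm ad}\le L_c$.

### D.1 Fixed designs

We first record a crude remainder bound for Bickel's expansion, included only for completeness.

**Lemma 11 (Bounded-normal remainder).** *For $H,w>0$, $\Psi_H(w)\ge\pi^2/(H+5w^{-1/2})^2$.*

*Proof.* By scaling, take $w=1$. Let $\chi^2$ be the density of $\mu*N(0,1)$, where $\mu$ is supported on $[-H,H]$. Put $x_0=H+2$ and $a=\pi/\{2(H+5)\}$.

For $x\ge x_0$, we have $2\chi'/\chi=\mathbb E(\delta\mid x)-x\le-2$. Thus

$$\int_{x_0}^\infty(\chi'^2-a^2\chi^2)\ge(1-a^2)\int_{x_0}^\infty(-\chi\chi')\ge\tfrac13\chi(x_0)^2 .$$

The left tail is handled in the same way. Expanding $\int_{-x_0}^{x_0}\{\chi'+a\tan(ax)\chi\}^2\ge0$ gives

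$$\int_{-x_0}^{x_0}(\chi'^2-a^2\chi^2)\ge-a\tan(ax_0)\{\chi(x_0)^2+\chi(-x_0)^2\}.$$

Since $a\tan(ax_0)=a\cot(3a)\le1/3$, the three integrals have a nonnegative sum. The Fisher information $4\int\chi'^2$ is therefore at least $4a^2$. □

*Proof of Theorem 5. Step 1: a bound for every design.* Write $S=S(y)$ and let $0<\epsilon\le1$. Move the bias with velocity $u_\lambda$ for time $2/k$, and then hold it still for time $2\epsilon/k$. The information is at most $\Gamma B-\Delta S$ on the first leg and at most $\Gamma B-\Delta S+c_0S$ on the second. Lemma 7 and $(1+\epsilon)^{-2}\le1-\epsilon/2$ give

$$1/\mathcal R(y)\le\Gamma B+L_c-\Delta S-L_c\epsilon/2+7c_0\epsilon^3S .$$

Taking $\epsilon$ to be a small constant times $(1+S)^{-1/2}$ yields

$$\Gamma B+L_c-1/\mathcal R(y)\ge\Delta S+c(1+S)^{-1/2}.\tag{22}$$

For $0\le S\le B$, the right side is at least a constant times $S_*^{-1/2}$. It is $O(S_*^{-1/2})$ only if $1+S\asymp S_*$.

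*Step 2: a matching design.* Spend $S_*$ on $\lambda$ and the remainder on trusted data. This design has $u_y=u_\lambda$ and $s:=s(y)=\Gamma B-\Delta S_*\ge S_*/2$.

Choose $v$ with $\|v\|_*=1$ and $v^\top u_\lambda=k$. By (8), the statistics

$$Y_0=T/s\sim N(\theta,1/s),\qquad Y_1=-\eta_v\{R(y)^{-1}W\}/k\sim N(\theta+b,1/w)$$

are independent. Here $|b|\le H=1/k$ and $w\asymp S_*$.

Their precision-weighted mean is independent of $Y_1-Y_0$, which has mean $b$ and precision $\bar w=sw/(s+w)\asymp S_*$. From the weighted mean, subtract $w/(s+w)$ times a minimax estimate of $b$. The risk is at most

$$\frac1{s+w}+\Big(\frac w{s+w}\Big)^2\mathfrak m_H(\bar w)=\frac1s-\frac{\Psi_H(\bar w)}{s^2}.$$

This is the two-sample identity also used by Anonymous (2026). Lemma 11 and $\Delta S_*\le S_*^{-1/2}$ now give

$$1/V_B\ge s+\Psi_H(\bar w)\ge\Gamma B+L_c-O(S_*^{-1/2}).$$

Together with (22), this proves (7) and the expenditure claim. □

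### D.2 Sequential estimation of a pole

**Lemma 12 (Reciprocal drift).** *Let $a>0$ and $0<\varepsilon\le1/3$. Consider unit Brownian streams with unknown drift $x\in[\varepsilon^2a,a]$. There is a plan with finitely many rounds, total time $\tau$, accumulated noise $\Xi$, and a statistic $\psi$, such that*

$$\mathbb E\psi=\frac1x,\qquad \mathbb E[\psi\Xi]=-\frac1{x^2},\qquad \operatorname{Var}\psi+\varepsilon^2\mathbb E\tau\le\frac{2\varepsilon+c\varepsilon^{3/2}}{x^2},$$

*where $c$ is absolute.*

*Proof.* By Brownian scaling, take $a=1$. Each round uses a fresh stream.

*Step 1: a rough scale.* Put $\Lambda=16\log(1/\varepsilon)$. In round $i=0,1,\dots$, observe for time $\Lambda4^i$. Stop if the sample drift is at least $2^{-i}$, or if $2^{-i}\le\varepsilon^2/2$. Let $\iota$ be the final index.

If $2^{-i}\ge2x$, stopping in round $i$ has probability at most $e^{-\Lambda/8}=\varepsilon^2$. If $2^{-i}\le x/2$, continuing has conditional probability at most $\varepsilon^2$. The first index of the latter kind satisfies $2^i<4/x$. Hence

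$$\mathbb E2^{-\iota}\le2x+2\varepsilon^2\le4x,\qquad \mathbb E4^\iota\le\frac{16}{x^2}\sum_{r\ge0}(4\varepsilon^2)^r\le\frac{32}{x^2}.$$

This step takes expected time $O(\Lambda/x^2)$.

*Step 2: a refined scale.* Run a stream until it reaches $a_1=\varepsilon^{-1/2}2^\iota$, at time $T_1$. Put $\psi_1=T_1/a_1$. The first passage moments give

$$\mathbb E\psi_1=1/x,\qquad \mathbb E(1/\psi_1)\le x(1+4\sqrt\varepsilon),\qquad \mathbb ET_1\le6\varepsilon^{-1/2}/x^2 .$$

*Step 3: the estimate.* Run a stream until it reaches $a_2=\psi_1/\varepsilon$, at time $T_2$. Put $\psi=T_2/a_2$. Given the earlier rounds, $\psi$ has mean $1/x$. Also,

$$\operatorname{Var}\psi=\frac{\mathbb E(1/a_2)}{x^3}\le\frac{\varepsilon(1+4\sqrt\varepsilon)}{x^2},\qquad \mathbb ET_2=\frac1{\varepsilon x^2}.$$

Adding the three expected times proves the stated inequality.

The earlier noise has mean zero by Wald's identity, and it is uncorrelated with $\psi$. The noise in the last round is $a_2-xT_2$. Its conditional covariance with $\psi$ is $-x\operatorname{Var}(T_2\mid a_2)/a_2=-1/x^2$. □

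### D.3 Proof of Theorem 6

Letting $B\to\infty$ in (7) gives $L_c-C\asymp\Delta^{1/3}$. It remains to bound $C^{\rm ad}$ from below.

*Step 1: reduction to a scalar stream.* Write $R=R(\lambda)$. The ellipsoid $\{\ell_\lambda\le1\}$ equals $\{u:(u-u_\lambda)^\top R(u-u_\lambda)\le\Delta\}$. By regularity, $k-\rho_\lambda\asymp\sqrt\Delta$ for small $\Delta$. Separation gives $v$ with $\|v\|_*=1$ and

$$\rho_\lambda=k_v-\nu\sqrt\Delta,\qquad k_v=v^\top u_\lambda\asymp1,\qquad \nu^2=v^\top R^{-1}v\asymp1 .$$

Define $\varepsilon$ by $2\varepsilon k_v=\nu\sqrt\Delta$, so that $\rho_\lambda=k_v(1-2\varepsilon)$.

Split the stream of $\lambda$ into $T(\cdot)$ and $W(\cdot)$ as in (8). At $\theta=0$, the process

$$Y(t)=\nu^{-2}v^\top R^{-1}W(\nu^2t)-c_vt$$

is a unit Brownian motion with drift $\eta=\eta_v(\delta)\in[-1,1]$. Let $\Xi$ be its noise. The target score is $T$ minus the noise of $u_\lambda^\top W$. Regressing that noise on $\Xi$ gives

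$$\xi_0=T-k_v\Xi+\Xi^\perp,$$

where the three centered Brownian motions are independent.

Consider a finite-round plan based on $Y$, with total time $\tau$ and statistic $\psi$. Assume that $\mathbb E_\eta\tau$ and $\mathbb E_\eta\psi^2$ are bounded on $[-1,1]$. Cutting the plan off at time $N$ makes it a policy. Use the statistic

$$\varphi=T\{\nu^2(\tau\wedge N)\}-k_v\psi\mathbf 1_{\{\tau\le N\}} .$$

Since $T$ has variance $1-\Delta$ per unit cost and $\Gamma=1$, its gain is

$$k_v^2\,\mathbb E_\eta\big[(2\psi\Xi_\tau-\psi^2)\mathbf 1_{\{\tau\le N\}}\big]-\Delta\nu^2\,\mathbb E_\eta(\tau\wedge N).$$

Integrate against any prior and let $N\to\infty$. Dominated convergence applies because $\mathbb E\Xi_\tau^2=\mathbb E\tau$. By (11) and Proposition 3,

$$C^{\rm ad}\ge k_v^2\inf_{|\eta|\le1}\mathbb E_\eta\big[2\psi\Xi_\tau-\psi^2-4\varepsilon^2\tau\big].\tag{23}$$

*Step 2: summing the poles.* Put $b=1+3\varepsilon^2$ and $\omega=\pi/(2b)$. Let

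$$\mathcal Z_n=\{\pm b,\pm3b,\dots,\pm(2n-1)b\},\qquad f_n(\eta)=\sum_{z\in\mathcal Z_n}\frac1{z-\eta}.$$

The partial fraction expansion of the tangent shows that $f_n\to\omega\tan(\omega\eta)$ in $C^1[-1,1]$. Hence $f_n'-f_n^2\to\omega^2$ uniformly.

For each $z\in\mathcal Z_n$, the stream $\operatorname{sign}(z)\{zt-Y(t)\}$ has drift $|z-\eta|$. This lies in $[\varepsilon^2(|z|+1),|z|+1]$. Apply Lemma 12 independently for each $z$, and multiply the resulting statistic by $\operatorname{sign}(z)$. With $\zeta=2\varepsilon+c\varepsilon^{3/2}$, we obtain

$$\mathbb E\psi_z=\frac1{z-\eta},\qquad \mathbb E[\psi_z\Xi_z]=\frac1{(z-\eta)^2},\qquad \operatorname{Var}\psi_z+\varepsilon^2\mathbb E\tau_z\le\frac\zeta{(z-\eta)^2},$$

where $\Xi_z$ is the noise of $Y$ accumulated during that plan.

For small $\Delta$, let $\alpha=1+\sqrt{1-4\zeta}\le2$, so that $2\alpha-4\zeta=\alpha^2$. Take $\psi=\alpha\sum_z\psi_z$. By independence,

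$$\mathbb E_\eta\big[2\psi\Xi_\tau-\psi^2-4\varepsilon^2\tau\big]\ge2\alpha f_n'-\alpha^2f_n^2-4\zeta f_n'=\alpha^2(f_n'-f_n^2).$$

Let $n\to\infty$ in (23). Since $\alpha=2(1-2\varepsilon)+O(\varepsilon^{3/2})$,

$$C^{\rm ad}\ge k_v^2\alpha^2\omega^2\ge\pi^2\rho_\lambda^2-O(\Delta^{3/4}).$$

Together with $k-\rho_\lambda\asymp\sqrt\Delta$, this gives $L_c-C^{\rm ad}=O(\Delta^{1/2})$.

With one auxiliary type, $U=\{\ell_\lambda\le1\}$ and $\rho=\rho_\lambda$. The upper bound $C^{\rm ad}\le\pi^2\rho^2$ in (5) then matches the lower bound to within $O(\Delta^{3/4})$, which proves the remaining claims. □
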